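\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{times,amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\newcommand{\G}{\mathscr{G}}
\newcommand{\HH}{\mathscr{H}}
\newcommand{\V}{\mathscr{V}}
\newcommand{\M}{\mathscr{M}}
\newcommand{\Q}{\mathscr{Q}}
\newcommand{\A}{\mathscr{A}}
\newcommand{\UU}{\mathscr{U}}
\newcommand{\sg}{\boldsymbol{\sigma}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\mathrm{d}}

\title{The Resolution Limit of Derivative Jumps for Bidirectional Link Failures under the Agreement Protocol}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bidirectional link of an undirected agreement network fails at a generic state, and $m$ noiseless sensors report which of their first $z$ derivatives jump. For fixed $m\geqslant2$ and large $n$ and $z$, the greatest number of links that can be isolated in this way, over all networks with at most $n$ nodes, is shown to be of order $\min\{z^m,\,nz^{\lfloor m/2\rfloor},\,n^2\}$. The upper bound holds for all positive weights and is attained with unit weights. Rules based on distances, by contrast, isolate only $O(n)$ links. For $n\geqslant4m+2$, the densest unit-weight network on $n$ nodes in which $m$ sensors can isolate every link is shown to have exactly $\binom n2-n+m$ links.
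\end{abstract}

\section{Introduction}
In a network of agents that follow the agreement protocol, the loss of a link leaves the states continuous but not their derivatives. Rahimian and Preciado \cite{RP13} related the order of the resulting jump to the distance between the link and the observer, and proposed to identify the link from the orders seen at a few sensors. The method was extended to networks of LTI systems in \cite{RPlti}, and to bidirectional failures in \cite{RPlin,RPint}. When a single arc fails, the order of the first jump depends only on the head of the arc \cite[Cor.~1]{RPint}. For bidirectional failures, \cite{RPlin,RPint} again use distances, and obtain no order from a link whose endpoints are equidistant from the sensor. With $m$ sensors and $n$ nodes, any such rule distinguishes at most $3^mn$ links, since the two endpoints differ by at most one in their distance to each sensor. Similar sparsity constraints are known for the metric and edge metric dimensions \cite{KTY,GKL}. Methods that use whole output trajectories, as in \cite{PV,ZXZS}, draw on more information and are not considered here.

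This paper determines how far the jump orders themselves can go for bidirectional failures. An equidistant link may produce its first jump at an order far above the diameter, and these late jumps carry much more information than distances do. Let $N(n,m,z)$ be the greatest number of links that $m$ sensors can isolate, at a generic state, from the presence or absence of jumps in their first $z$ derivatives. The maximum is over undirected networks with positive weights and at most $n$ nodes. The main result is that, for fixed $m\geqslant2$ and large $n$ and $z$,
\begin{equation}
N(n,m,z)=\Theta\big(\min\{z^m,\ nz^{\lfloor m/2\rfloor},\ n^2\}\big).
\label{eq:law}
\end{equation}
The outer terms count the possible observations and the pairs of nodes. The middle term is a further obstruction, which binds only for odd $m$. It implies that isolating a quadratic number of links takes derivatives of order $\Omega(n^{1/\lfloor m/2\rfloor})$. Thus three sensors need a linear order just as two do, whereas order $O(\sqrt n)$ can suffice for four. Two more constructions concern networks in which every link, or all but a bounded number, is isolated. In one of them two sensors isolate every link, although a distance rule would need at least $(n-1)/3$ sensors.

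Notation is fixed in Section~\ref{sec:pre}. Section~\ref{sec:der} determines exactly which derivatives jump. The upper bound and the constructions occupy Section~\ref{sec:place}. An example and the limitations of the results are discussed in Section~\ref{sec:ex}, and Section~\ref{sec:conc} lists what remains open.

\section{Sets and Graphs}\label{sec:pre}
The set $\{1,\ldots,k\}$ is written $\mathbb N_k$, and $\one$ is the all-ones vector. A \emph{network} is a simple undirected graph $\G=(\V,\mathscr E)$ with a weight $w_\epsilon>0$ on each link $\epsilon\in\mathscr E$. The coordinate vector of a node $u$ is $\sg(u)$. With $\mathbf b_\epsilon=\sg(u)-\sg(v)$ for $\epsilon=\{u,v\}$, the Laplacian is
\[
L=L(\G)=\sum_{\epsilon\in\mathscr E}w_\epsilon\mathbf b_\epsilon\mathbf b_\epsilon^T .
\]
Distance in a graph $\HH$ is denoted by $\dist_\HH$ and is infinite between components. If $\G$ has $n$ nodes and unit weights, and $\HH$ is its complement, then the classical identity
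\begin{equation}
L(\G)=nI-\one\one^T-L(\HH)
\label{eq:comp}
\end{equation}
holds.

Lattice regions with landmarks at their corners are a standard source of examples for the metric dimension \cite{GKL}, and the following version is convenient here. For $r\geqslant1$ and $q\geqslant2$, the nodes of $\Q_r(q)$ are the vectors $y=(y_0,\ldots,y_r)$ of nonnegative integers whose sum $|y|$ is $q-1$ or $q$. Its edges are the pairs $\{y,y+\mathbf e_j\}$ with $|y|=q-1$, where $\mathbf e_0,\ldots,\mathbf e_r$ are the unit vectors. Its \emph{corners} are the nodes $c_i=q\mathbf e_i$. The number of its nodes satisfies
\begin{equation}
(q+1)^r/r!\leqslant|\Q_r(q)|\leqslant2(q+1)^r .
\label{eq:size}
\end{equation}

\begin{lemma}\label{lem:lattice}
In $\Q_r(q)$, $\dist(c_i,y)=q+|y|-2y_i\leqslant2q$. A node is determined by its distances to any $r$ specified corners.
\end{lemma}
\begin{proof}
The expression equals $\|y-c_i\|_1$, which is a lower bound for the distance. From any $y\neq c_i$ it can be lowered in one step: add $\mathbf e_i$ if $|y|=q-1$, and otherwise subtract some $\mathbf e_j$ with $j\neq i$ and $y_j>0$. For the second claim, the parity of one distance gives $|y|$. The $r$ distances then give $r$ coordinates, and $|y|$ gives the last.
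\end{proof}

\section{Jumps of the Consensus Response}\label{sec:der}
Let the states obey $\dot{\mathbf x}=-L\mathbf x$ until link $\epsilon$ fails at $t=0$, and $\dot{\mathbf x}=-\bar L\mathbf x$ afterwards, where $\bar L=L-w_\epsilon\mathbf b_\epsilon\mathbf b_\epsilon^T$. The jump in the $k$-th derivative at node $p$ is
\[
\nabla_p(k)=(-1)^k\sg(p)^T(\bar L^k-L^k)\mathbf x(0).
\]
For distinct nodes $u$ and $v$, define
\begin{equation}
\kappa_p(u,v)=\inf\{k\geqslant0;\ [L^k]_{up}\neq[L^k]_{vp}\},
\label{eq:kappa}
\end{equation}
with $\inf\varnothing=\infty$, and write $\kappa_p(\epsilon)$ when $\epsilon=\{u,v\}$.

The first theorem shows that this one number describes the entire pattern of jumps at $p$. The order of the first jump comes from the usual relative-degree computation. A determinant argument is then needed to show that no later derivative is continuous.

\begin{theorem}\label{th:pattern}
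For $k\geqslant1$, the jump $\nabla_p(k)$ vanishes for all $\mathbf x(0)$ if, and only if, $k\leqslant\kappa_p(\epsilon)$.
\end{theorem}
\begin{proof}
Put $\mathbf b=\mathbf b_\epsilon$ and $g_s=\mathbf b^TL^s\sg(p)$, so that $k\leqslant\kappa_p(\epsilon)$ means $g_0=\cdots=g_{k-1}=0$. Telescoping gives
\begin{equation}
(L^k-\bar L^k)\sg(p)=w_\epsilon\sum_{s=0}^{k-1}g_s\bar L^{k-1-s}\mathbf b .
\label{eq:tele}
\end{equation}
Both Laplacians are symmetric, so $\nabla_p(k)$ vanishes identically exactly when \eqref{eq:tele} is zero. This proves sufficiency.

Conversely, suppose \eqref{eq:tele} is zero. Let $\mathscr K$ be the span of the vectors $L^s\mathbf b$, $s\geqslant0$, and let $d=\dim\mathscr K$. Since $L-\bar L$ has range $\mathbb R\mathbf b$, the vectors $\bar L^s\mathbf b$ span the same space, and the first $d$ of them are independent. This settles the case $k\leqslant d$.

Let $k>d$. On $\mathscr K$ both matrices are symmetric with cyclic vector $\mathbf b$, so they have simple eigenvalues there. Denote these by $0<\lambda_1<\cdots<\lambda_d$ for $L$ and $0\leqslant\mu_1<\cdots<\mu_d$ for $\bar L$. Here $\lambda_1>0$ because the endpoints of $\epsilon$ lie in one component, so that $\mathbf b\perp\ker L$. Write $g_s=\sum_j\gamma_j\lambda_j^s$. As $\mathbf b$ has a nonzero component along each eigenvector of $\bar L$ in $\mathscr K$, the vanishing of \eqref{eq:tele} gives $F\boldsymbol\gamma=0$, where
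\[
[F]_{ij}=\sum_{s=0}^{k-1}\mu_i^{k-1-s}\lambda_j^s .
\]
By the Cauchy--Binet formula,
\[
\det F=\sum_{0\leqslant s_1<\cdots<s_d<k}\det[\mu_i^{k-1-s_l}]\,\det[\lambda_j^{s_l}].
\]
A generalized Vandermonde determinant with increasing positive nodes and increasing exponents is positive \cite[Ch.~XIII]{Gant}. By continuity it is nonnegative when the first node is zero. Hence each summand, multiplied by $(-1)^{d(d-1)/2}$, is nonnegative. The summand with $\{s_l\}=\{k-d,\ldots,k-1\}$ is nonzero, its first factor being an ordinary Vandermonde determinant up to sign. Thus $\boldsymbol\gamma=0$ and every $g_s$ vanishes.
\end{proof}

\begin{remark}\label{rem:generic}
Fix the highest observed order $z$. For $\mathbf x(0)$ outside finitely many hyperplanes, the observed derivatives that jump at $p$ are exactly those of order $k$ with $\kappa_p(\epsilon)<k\leqslant z$, for every $p$ and $\epsilon$. Such a state is called generic and is assumed from now on.
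\end{remark}

Adding a multiple of $\one$ to $L^k\sg(p)$ has no effect on \eqref{eq:kappa}. The jump orders can therefore follow distances in a graph quite different from $\G$. Call a simple graph $\HH$ on $\V$ a \emph{guide} for $p$ if there is a matrix $T$ such that:
\begin{itemize}
\item[(G1)] $L^k\sg(p)-T^k\sg(p)\in\mathbb R\one$ for all $k\geqslant0$;
\item[(G2)] for some diagonal matrix $S$ of signs, the off-diagonal part of $STS$ is the adjacency matrix of $\HH$ or its negative.
\end{itemize}

\begin{lemma}\label{lem:guide}
If $\HH$ is a guide for $p$, then
\[
\kappa_p(u,v)\geqslant\min\{\dist_\HH(p,u),\dist_\HH(p,v)\}.
\]
Equality holds if the two distances differ, or if the numbers of shortest paths in $\HH$ from $p$ to $u$ and to $v$ differ. The complement of a unit-weight network is a guide for each of its nodes.
\end{lemma}
\begin{proof}
By (G1), $T$ may replace $L$ in \eqref{eq:kappa}. Expand $T^k$ over walks, as in \cite{RP13}. By (G2), $[T^k]_{up}$ is zero for $k<\dist_\HH(p,u)$, and at $k=\dist_\HH(p,u)$ its absolute value is the number of shortest paths. This gives the first two claims. For the last, take $T=nI-L(\HH)$; then (G1) follows by induction from \eqref{eq:comp} and $L\one=0$.
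\end{proof}

\section{Resolution of the Sensors}\label{sec:place}
Let $\M\subset\V$ be a set of $m$ sensors and let $z\geqslant1$. By Remark~\ref{rem:generic}, a designer who sees which derivatives jump learns exactly the \emph{signature}
\[
\mathscr I(\epsilon)=\big(\min\{\kappa_p(\epsilon),z\}\big)_{p\in\M}\in\{0,\ldots,z\}^m .
\]
This replaces the distance-based indicator set of \cite{RP13}. A link is \emph{detected} if some entry of its signature is less than $z$. It is \emph{isolated} if it is detected and no other link has its signature.

\begin{problem}\label{pr:N}
\emph{[Resolution]} Find the greatest number $N(n,m,z)$ of isolated links, over all networks with at most $n$ nodes and all sets of $m$ sensors.
\end{problem}

\begin{problem}\label{pr:all}
\emph{[Complete Isolation]} Find how many links a network can have if all of them, or all but a bounded number, are isolated.
\end{problem}

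In what follows,
\[
\ell=\lfloor m/2\rfloor,\qquad \Phi=\min\{z^m,\ nz^\ell,\ n^2\}.
\]

\subsection{Arbitrary Networks: Upper Bound}
The numbers $\kappa_p(u,v)$ are depths of lowest common ancestors in a tree, one tree for each sensor. Apart from a controlled number of signatures, each depth turns out to be a function of $u$ alone or of $v$ alone. One endpoint then accounts for half of the entries. This last pigeonhole step is familiar from frameproof codes \cite{Black}.

\begin{theorem}\label{th:upper}
In a network with $n$ nodes and arbitrary positive weights, the links have at most
\[
\min\Big\{(z+1)^m,\ \Big(\tbinom m\ell+2m\Big)n(z+1)^\ell,\ \tbinom n2\Big\}
\]
distinct signatures with respect to any $m$ sensors.
\end{theorem}
\begin{proof}
Only the middle term needs proof. Put $\tau=(z+1)^\ell$. If $n\leqslant\tau$ there are fewer than $n\tau$ links, so assume $n>\tau$.

For a sensor $p$ and $0\leqslant k\leqslant z$, partition $\V$ according to the vector $([L^s]_{up})_{0\leqslant s<k}$. At level $z+1$ use the partition into singletons. Each partition refines the previous one, so the cells, labeled by their levels, form a tree with root $\V$ at level $0$. The entry of $\mathscr I(\{u,v\})$ at $p$ is the level of the deepest cell containing both $u$ and $v$. Call this their \emph{meeting cell}.

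A cell is \emph{large} if it has more than $\tau$ nodes, and \emph{small} otherwise. A \emph{fork} is a cell with at least two large children. The large cells form a rooted subtree whose leaves are disjoint subsets of $\V$. This subtree has fewer than $n/\tau$ leaves, and hence fewer than $n/\tau$ forks. Let $h_p(u)$ be the level of the deepest large cell containing $u$. Every link $\{u,v\}$ falls under one of three cases.

$(i)$ \emph{The meeting cell is small for some $p$.} Given $p$ and $u$, the node $v$ lies in the shallowest small cell containing $u$. There are at most $mn\tau$ such links.

$(ii)$ \emph{The meeting cell is a fork for some $p$.} The entry at $p$ then has fewer than $n/\tau$ possible values. Since $m-1\leqslant2\ell$, these links have at most $m(n/\tau)(z+1)^{m-1}\leqslant mn\tau$ signatures.

$(iii)$ \emph{For every $p$, the meeting cell is large and is not a fork.} Of its two children containing $u$ and $v$, at least one is small. So the entry at $p$ equals $h_p(u)$ or $h_p(v)$, and one endpoint supplies the entry for at least $m-\ell$ sensors. The signature is specified by that endpoint, a set of $m-\ell$ such sensors, and the other $\ell$ entries. This leaves at most $n\binom m\ell\tau$ signatures.

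The sum of the three counts is the middle term.
\end{proof}

\subsection{Unit Weights: Tightness}\label{sec:tight}
Let $m\geqslant2$, $z\geqslant20$ and $n\geqslant20^m$. Put $r=m-\ell$ and $r'=\ell$, and let
\[
q=\Big\lfloor\tfrac1{10}\min\{z,n^{1/r}\}\Big\rfloor,\quad
q'=\Big\lfloor\tfrac1{10}\min\{z,n^{1/r'}\}\Big\rfloor .
\]
Then $q,q'\geqslant2$. Take disjoint graphs $\Q=\Q_r(q)$ and $\Q'=\Q_{r'}(q')$, with corners $c_i$ and $c_i'$. By \eqref{eq:size}, each has at most $2n/5$ nodes, whence
\begin{equation}
|\Q|+|\Q'|+3m+2\leqslant n,\qquad 2q+2q'+3\leqslant z .
\label{eq:fit}
\end{equation}
Since $\min\{z^r,n\}\min\{z^{r'},n\}=\Phi$, \eqref{eq:size} also gives
\begin{equation}
|\Q|\,|\Q'|\geqslant\eta_m\Phi,\qquad\eta_m:=1/(10^m\,m!).
\label{eq:prod}
\end{equation}

\begin{theorem}\label{th:unit}
For $m\geqslant2$, $z\geqslant20$ and $n\geqslant20^m$, there is a connected unit-weight network with at most $n$ nodes in which $m$ sensors isolate at least $\eta_m\Phi$ links.
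\end{theorem}
\begin{proof}
Let $\G$ be the complement of $\Q\cup\Q'$, with sensors $c_1,\ldots,c_r$ and $c'_1,\ldots,c'_{r'}$. By Lemma~\ref{lem:guide}, the link joining $y\in\Q$ to $y'\in\Q'$ has entries $\dist_\Q(c_i,y)$ and $\dist_{\Q'}(c'_i,y')$. These are all less than $z$, and they determine $y$ and $y'$ by Lemma~\ref{lem:lattice}. Any other link lies within one of the two parts and has entry $z$ at the sensors of the other part. So all $|\Q||\Q'|$ links between the parts are isolated, and \eqref{eq:prod} applies.
\end{proof}

Theorems~\ref{th:upper} and~\ref{th:unit} together solve Problem~\ref{pr:N} up to factors that depend only on $m$.

\begin{corollary}\label{cor:law}
Fix $m\geqslant2$. Then $N(n,m,z)=\Theta(\Phi)$, uniformly over $z\geqslant20$ and $n\geqslant20^m$. In particular, for fixed $0<\eta\leqslant\eta_m$, the least $z$ with $N(n,m,z)\geqslant\eta n^2$ is $\Theta(n^{1/\lfloor m/2\rfloor})$ as $n\to\infty$.
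\end{corollary}

\subsection{Isolation of Nearly All Failures: Optimal Order}
The network of Theorem~\ref{th:unit} may leave many links inside $\Q$ and $\Q'$ unresolved. They cannot just be deleted, since \eqref{eq:comp} depends on them. The next construction does without most of them. Its mechanism is that the Laplacian of a complete multipartite graph acts diagonally, modulo $\one$, on vectors that sum to zero over each nonsingleton part. Small four-node couplings make the sensors generate only such vectors.

\begin{theorem}\label{th:almost}
For $m\geqslant4$, $z\geqslant20$ and $n\geqslant20^m$, there is a connected network with at most $n$ nodes, at least $\eta_m\Phi$ links and $m$ sensors, with the following properties. All links have weight $1$, except for $2m+2$ links of weight $2$. All links are detected, and all but at most $m^2$ are isolated. No three links share a signature.
\end{theorem}
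\begin{proof}
\emph{Step 1: The network.} Keep the notation of Subsection~\ref{sec:tight}; now $r,r'\geqslant2$. With new nodes $a_i$ and $a_i'$, set
\[
\A=\Q\cup\{a_0,\ldots,a_r\},\quad \A'=\Q'\cup\{a'_0,\ldots,a'_{r'}\}.
\]
Add $2m$ further nodes, called \emph{hubs}: $p_i,o_i$ for $i\in\mathbb N_r$, and $p'_i,o'_i$ for $i\in\mathbb N_{r'}$. The sensors are the hubs $p_i$ and $p'_i$. Four existing nodes, which are not sensors, receive second names:
\[
p_0=c'_0,\quad o_0=a'_0,\quad p'_0=c_0,\quad o'_0=a_0 .
\]
A \emph{square} is a four-cycle $p_i\,c_i\,o_i\,a_i$, $0\leqslant i\leqslant r$, or one of the primed counterparts. The two squares of index $0$ coincide, so there are $m+1$ squares.

Join two nodes with weight $1$ unless both lie in $\A$ or both lie in $\A'$, and call the Laplacian of this graph $L_0$. Add the edges of $\Q$ and $\Q'$ with weight $1$. Finally, in each square $p\,c\,o\,a$, raise the weights of $\{p,c\}$ and $\{o,a\}$ to $2$, and delete $\{o,c\}$ and $\{p,a\}$. The two descriptions of square $0$ give the same operation. Every pair in $\Q\times\Q'$ is a link, so \eqref{eq:fit} and \eqref{eq:prod} give the stated numbers of nodes and links. The Laplacian is $L=L_0+B$, where
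\[
B=L(\Q)+L(\Q')-\sum_{\text{squares}}(\boldsymbol\alpha\boldsymbol\beta^T+\boldsymbol\beta\boldsymbol\alpha^T),
\]
with $\boldsymbol\alpha=\sg(p)-\sg(o)$ and $\boldsymbol\beta=\sg(c)-\sg(a)$.

\emph{Step 2: A guide.} Let $\HH$ be the union of $\Q$, $\Q'$ and the squares, each with all four of its sides. Let $\mathscr W$ be the space of vectors that sum to zero over $\A$ and also over $\A'$. Let $D$ be diagonal, with entries $|\V|-|\A|$ on $\A$, $|\V|-|\A'|$ on $\A'$, and $|\V|$ on the hubs. Inspection of each row shows that
\[
L_0\mathbf v=D\mathbf v-(\one^T\mathbf v)\one\quad\text{for }\mathbf v\in\mathscr W .
\]
The matrix $D$ preserves $\mathscr W$, and the range of $B$ lies in $\mathscr W$. So $T=D+B$ preserves $\mathscr W$. The coordinate vector of each sensor belongs to $\mathscr W$, and (G1) follows by induction from $L\one=0$. For (G2), give the sign $-1$ to all nodes $a_i,o_i,a'_i,o'_i$, and $+1$ to the rest. The off-diagonal entries of $STS$ are then $-1$ on the edges of $\HH$ and $0$ elsewhere. Hence $\HH$ is a guide for every sensor.

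\emph{Step 3: The signatures.} For $0\leqslant j\leqslant r$, call $\{p_j,a_j,o_j\}$ \emph{tip} $j$. Let $\UU$ be the union of $\Q$ and these $r+1$ tips, and define $\UU'$ likewise. Then $\UU\cup\UU'=\V$, and $\UU\cap\UU'$ is the node set of square $0$. Put $\rho=2q+2$ and $\delta_i=\dist_\HH(p_i,\cdot)$ for $0\leqslant i\leqslant r$. By Lemma~\ref{lem:lattice},
\begin{equation}
\delta_i(y)=1+q+|y|-2y_i\in[1,\rho-1]\quad\text{for }y\in\Q .
\label{eq:delta}
\end{equation}
At $p_i,a_i,o_i$ the function $\delta_i$ equals $0,1,2$, respectively. On the other tips it is at least $\rho$. For $i\geqslant1$ it is also at least $\rho$ on $\UU'\setminus\{c_0\}$.

For a link $\epsilon=\{u,v\}$ and $i\in\mathbb N_r$, put $s_i=\min\{\kappa_{p_i}(\epsilon),\rho\}$. Then
\begin{equation}
s_i=\min\{\delta_i(u),\delta_i(v),\rho\}.
\label{eq:s}
\end{equation}
Indeed, by Lemma~\ref{lem:guide} only a tie $\delta_i(u)=\delta_i(v)<\rho$ needs attention. A link inside $\Q$ is an edge of $\Q$, whose endpoints have distances of opposite parity. The node $p_i$ ties with no other, and $a_i$ ties only with $c_i$, to which it is not linked. The node $o_i$ ties only with $c_i-\mathbf e_i$. There are two shortest paths from $p_i$ to the former and one to the latter, so the lemma gives equality here too.

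Every path in $\HH$ from the sensor $p'_1$ to $\UU$ passes through $p_0=c'_0$, which is at distance $2q'+1$ from $p'_1$. Distances to $\UU$ are thus shifted by a constant, and the numbers of shortest paths are multiplied by a constant. For $\epsilon\subset\UU$, the same argument therefore gives \eqref{eq:s} with $i=0$, where
\[
s_0:=\min\{\kappa_{p'_1}(\epsilon)-2q'-1,\ \rho\}.
\]
By \eqref{eq:fit}, all of these numbers can be read from $\mathscr I(\epsilon)$, and $\epsilon$ is detected if one of them is less than $\rho$. The same statements hold with the primed and unprimed sides exchanged.

\emph{Step 4: Links between the sides.} By \eqref{eq:delta}, the only node of $\Q$ with $\delta_i=\rho-1$ for all $i\in\mathbb N_r$ is $c_0$. So the nodes with $\delta_i\geqslant\rho-1$ for all $i\in\mathbb N_r$ are exactly those of $\UU'$. By \eqref{eq:s}, the signature reveals whether $\epsilon\subset\UU'$, and by symmetry whether $\epsilon\subset\UU$.

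If neither holds, then $\epsilon=\{u,v\}$ with $u\in\UU\setminus\UU'$ and $v\in\UU'\setminus\UU$, and $s_i=\min\{\delta_i(u),\rho\}$ for $i\in\mathbb N_r$. If $u\in\Q$, none of these entries equals $\rho$, and they determine $u$ by Lemma~\ref{lem:lattice}. If $u$ is in tip $j$, then $s_j\in\{0,1,2\}$ identifies it within the tip, and the other $r-1\geqslant1$ entries equal $\rho$. Thus $u$ is determined, and so is $v$ by symmetry. The link is isolated.

\emph{Step 5: Links within one side.} Let $\epsilon\subset\UU$ and consider $(s_0,\ldots,s_r)$. No $a_j$ is linked to $\Q$, so there are four types.
\begin{itemize}
\item[$(a)$] Both endpoints lie in tips. Since there are at least three tips, some entry equals $\rho$.
\item[$(b)$] $\epsilon=\{p_j,y\}$ with $y\in\Q$. Then $s_j=0$, and $s_i=\delta_i(y)$ for $i\neq j$.
\item[$(c)$] $\epsilon=\{y,y+\mathbf e_j\}$ is an edge of $\Q$. Then $s_j=2q-2y_j-1$, and $s_i=2q-2y_i$ for $i\neq j$.
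\item[$(d)$] $\epsilon=\{o_j,y\}$ with $y\in\Q\setminus\{c_j\}$. Then $s_j=2$, and $s_i=\delta_i(y)$ for $i\neq j$.
\end{itemize}
Each type has an entry below $\rho$, so all these links are detected. Only type $(a)$ has an entry $\rho$. Among the others, only type $(b)$ has a zero. Type $(c)$ has exactly one odd entry, whereas by \eqref{eq:delta} type $(d)$ has either none or $r\geqslant2$. So the signature reveals the type.

In type $(a)$, the entries below $\rho$ mark the tips involved. If there are two, their values identify the endpoints. If there is one, the link is $\{p_j,o_j\}$ when $s_j=0$ and $\{a_j,o_j\}$ when $s_j=1$, because $\{p_j,a_j\}$ was deleted. In type $(b)$ the zero gives $j$, and Lemma~\ref{lem:lattice} gives $y$. In type $(c)$ the odd entry gives $j$, and the entries give $y$.

In type $(d)$, links with the same $j$ are distinguished by Lemma~\ref{lem:lattice}. If $\{o_j,y\}$ and $\{o_i,\tilde y\}$ share a signature and $i\neq j$, then $\delta_i(y)=\delta_j(\tilde y)=2$. This forces $y=c_i-\mathbf e_i$ and $\tilde y=c_j-\mathbf e_j$. Their entries are $2$ at $i$ and $j$, and $2q\geqslant4$ elsewhere, so no third link has that signature.

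Counting both sides, at most $r(r+1)+r'(r'+1)\leqslant m^2$ links fail to be isolated.
\end{proof}

\begin{remark}
By Theorem~\ref{th:upper}, no network in which all but $m^2$ links are isolated has more than $O(\Phi)$ links. Theorem~\ref{th:almost} is therefore optimal up to a factor depending on $m$.
\end{remark}

\subsection{Isolation of All Failures: Optimal Density}
When no exception is allowed and $z$ is unrestricted, Problem~\ref{pr:all} has an exact answer for unit weights.

\begin{theorem}\label{th:exact}
Let $m\geqslant2$ and $n\geqslant4m+2$. Among unit-weight networks on $n$ nodes in which $m$ sensors isolate every link for some $z$, the greatest number of links is $\binom n2-n+m$. It is attained with $z=n-m+1$.
\end{theorem}
\begin{proof}
Put $z=n-m+1$. Let $\HH$ consist of a path on the nodes $0,\ldots,z-1$ and of $m-1$ \emph{spare} nodes with no edges. It has $n-m$ edges. Let $\G$ be its complement, with sensors at both ends of the path and at all spare nodes but one. By Lemma~\ref{lem:guide}, the two end sensors report
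\begin{itemize}
\item $(u,\,z-1-v)$ for a link between path nodes $u<v$;
\item $(u,\,z-1-u)$ for a link from a path node $u$ to a spare node;
\item $(z,z)$ for a link between spare nodes.
\end{itemize}
These reports determine the endpoints that lie on the path. A spare sensor reports $0$ if it is an endpoint and $z$ otherwise. Any endpoint still unaccounted for is the spare node without a sensor. So every link is isolated.

Conversely, suppose every link of $\G$ is isolated, and let $\HH$ be the complement of $\G$. It must be shown that $\HH$ has at least $n-m$ edges. This is clear if $\HH$ has at most $m$ components, so assume it has more.

Suppose that two nodes $u$ and $v$ lie in components of $\HH$ without sensors. Lemma~\ref{lem:guide} gives $\kappa_p(u,v)=\infty$ for every sensor $p$. The links from any one sensor to $u$ and to $v$ then have equal signatures, a contradiction. Hence $\HH$ consists of one single node and $m$ components with one sensor each.

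One of these components has $t\geqslant(n-1)/m>4$ nodes. Let $p$ be its sensor. The links of $\G$ inside it are invisible to the other sensors, so they have distinct finite values of $\kappa_p$. Each such value marks a strict refinement in the chain of partitions used for Theorem~\ref{th:upper}, restricted to these $t$ nodes. So there are at most $t-1$ such links, and the component has at least $\binom t2-(t-1)\geqslant t$ edges of $\HH$. Adding spanning trees of the other $m$ components gives at least $n-m$ edges.
\end{proof}

\section{Examples and Discussions}\label{sec:ex}
The construction in Theorem~\ref{th:exact} can be checked by hand for $n=6$ and $m=2$. List the nodes as $0,1,2,3,4,o$, and link all pairs except $\{0,1\}$, $\{1,2\}$, $\{2,3\}$ and $\{3,4\}$. Then
\begin{align*}
L\sg(0)&=(4,\,0,\,-1,\,-1,\,-1,\,-1)^T,\\
L^2\sg(0)&=(20,\,3,\,-5,\,-6,\,-6,\,-6)^T,\\
L^3\sg(0)&=(103,\,27,\,-23,\,-35,\,-36,\,-36)^T .
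\end{align*}
One more node leaves the common value at each step, although the diameter is two. The orders of the first jumps at sensors $0$ and $4$ are listed below, with rows and columns indexed by the endpoints of the failed link. All eleven pairs are distinct.
\[
\begin{array}{c|cccc}
 &2&3&4&o\\ \hline
0&(1,3)&(1,2)&(1,1)&(1,5)\\
1& &(2,2)&(2,1)&(2,4)\\
2& & &(3,1)&(3,3)\\
3& & & &(4,2)\\
4& & & &(5,1)
\end{array}
\]

For general $n$, compare this two-sensor network with a rule that uses only the distances in $\G$ from the sensors to the endpoints. At most three nodes are not at distance one from a given sensor. With fewer than $(n-1)/3$ sensors, two nodes are therefore at distance one from every sensor, and their links to any one sensor are confused. Late jumps thus reduce the number of sensors from linear to two. The price is a linear derivative order, and Theorem~\ref{th:upper} shows that a third sensor would not remove it.

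Two limitations should be kept in mind. First, the constructions rely on exact cancellation and on noiseless derivatives. For $d=\dist_\G(p,u)$, the entry $[L^d]_{up}$ is, up to sign, the sum of the weight products of the shortest paths from $p$ to $u$. Distinct nodes give distinct polynomials in the weights. For almost all weights on a connected graph, $\kappa_p(u,v)$ is thus the smaller of the two distances, and at most $3^mn$ signatures occur. Superlinear resolution needs special weights, such as the equal weights of the standard protocol. Second, Theorem~\ref{th:upper} covers every rule based on which derivatives jump, but it does not cover rules that also use the sizes of the jumps.

\section{Conclusions}\label{sec:conc}
For a fixed number $m\geqslant2$ of sensors, the greatest number of bidirectional failures that can be isolated from jump patterns was determined up to a constant factor, for all large network sizes and derivative orders. It can be quadratic in the number of nodes, and the order needed to reach that level is governed by $\lfloor m/2\rfloor$. The densest unit-weight networks that allow complete isolation had their number of links determined exactly for $n\geqslant4m+2$. It remains open whether the exceptional links and the doubled weights in Theorem~\ref{th:almost} can be avoided, and whether that theorem extends to three sensors over the whole range of $n$ and $z$.

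\end{document}
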